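# Perimeter-defense Game against a Team of Faster Intruders

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the game between $N$ unit-speed defenders, confined to the perimeter of a convex target, and $M$ intruders of speed $\nu>1$. The payoff is the largest arc-length distance between an arriving intruder and its nearest defender. There is no time limit, and defenders stay in play after a capture. When the intruders start far from the target, we obtain the value in closed form for all $N$, $M$, $\nu$ and all convex shapes, together with the exact number of intruders that score. For example, if $3\le M\le N-2$ and the perimeter has length $L$, then defenders with capture range $\rho$ can stop every intruder if and only if $N\ge(1-1/\nu)L/(2\rho)+M/\nu$. For arbitrary initial positions the closed form is a lower bound, and we characterize the value by a condition on the number of defenders in each arc.

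## 1. Introduction

In a reach-avoid game, one team tries to enter a target and another tries to intercept it [5]. The dimension of the state grows with the number of players, so team strategies are usually assembled from small games, for instance by matching defenders to intruders [2].

The perimeter-defense game of Shishika and Kumar [9,10] confines the defenders to the boundary of the target. In [10] the one vs. one and two vs. one games are solved on every convex shape, with the *safe distance* between intruder and defender at the moment of arrival as a payoff. Shishika, Paulos and Kumar [11] bound the team score by comparing the numbers of intruders and defenders in local regions, and they prove the bound tight for a class of configurations. In [10,11] no intruder is faster than a defender, and [10] leaves the opposite case open. Another line of work allows general defender speeds but prescribes the times and places of the attacks [1].

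Faster intruders arise whenever ground vehicles guard a site against aerial ones, and they change the structure of the game. A defender cannot stay with such an intruder and must repeatedly hand it over to a teammate. No fixed assignment of one or two defenders is adequate.

The closest results that we know concern a single fast opponent. Otte and Groß [8] derive the longest perimeter that $N$ optimally placed defenders can hold against one attacker starting at the boundary. The discrete counterpart is the spy game of Cohen et al. [3], which has been analyzed on paths and cycles. Neither result describes how defenders should be shared among several fast intruders.

We answer this question for teams of every size. If the intruders start far away, the largest safe distance that they can enforce is

$$
V^*(N,M)=\frac L2\cdot\frac{\nu-1}{\nu N-\mu},\tag{1}
$$

where

$$
\mu=\begin{cases}
N & \text{if } M\ge N,\\
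2-N & \text{if } M=1<N,\\
M-\dfrac{\nu}{M(\nu+1)-1} & \text{if } (N,M) \text{ is exceptional},\\
M & \text{otherwise.}
\end{cases}\tag{2}
$$

A pair with $2\le M<N$ is **exceptional** if $N=M+1$, or if $M=2$ and $N$ is odd. The other pairs in this range are **regular**. The case $M=1$ of (1) is the formula of [8].

The contributions are (i) a characterization of the value from every initial configuration; (ii) the closed form (1), with matching strategies for both teams; and (iii) the exact score against distant intruders. Two ideas are borrowed. Counting defenders on arcs comes from [9,11], and moving a continuous mass of guards that is then rounded is used for the spy game on trees in [4].

Section 2 states the problem. Section 3 treats arbitrary configurations, and Section 4 proves (1). Section 5 determines the score and discusses examples.

## 2. Problem formulation

The target $\mathcal T\subset\mathbb R^2$ is compact and convex, with the origin in its interior. Its perimeter has length $L$ and is traced counter-clockwise by the $L$-periodic arc-length parameterization $\gamma:\mathbb R\to\partial\mathcal T$. No smoothness is assumed.

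There are $N\ge1$ defenders, which move on the perimeter with speed at most 1. There are $M\ge1$ intruders, which start outside $\mathcal T$ and move with speed at most $\nu$. Players do not obstruct one another.

An intruder leaves the game when it first touches the perimeter. Its **safe distance** is the arc-length distance to the nearest defender at that moment. The payoff $P$ is the largest safe distance of any intruder, or 0 if none arrives. Given a capture range $\rho\ge0$, the **score** $Q$ is the number of intruders whose safe distance exceeds $\rho$. Defenders are never removed, except in the variant of Sec. 5.2.

A defender strategy is a causal map: the defender positions at time $t$ depend only on the initial configuration and the intruder positions up to time $t$. An intruder strategy observes the defenders at finitely many instants and is open-loop in between. Each pair of strategies therefore produces a unique play.

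The game has **value** $V$ if the defenders can guarantee $P\le V$ and, for every $\rho<V$, the intruders can guarantee $P>\rho$. Delaying a defender strategy by a time $\delta$ increases the payoff by at most $\delta$, so instantaneous reaction is not essential.

**Problem 1.** Does the game have a value, and which configurations are winning for the defenders?

**Problem 2.** For $\nu>1$ and intruders detected far from the target, what are the value and the optimal score?

## 3. Game from an Arbitrary Configuration

The results of this section hold for every $\nu>0$.

### 3.1 Geometries

It is convenient to use a *grazing game*, in which the intruders move in the closure of $\mathbb R^2\setminus\mathcal T$ and are never removed. The defenders **hold range** $\rho$ in this game if, at all times, every intruder on the perimeter has a defender within arc-length distance $\rho$. Such a strategy guarantees $P\le\rho$ in the original game, since an intruder that has arrived can be treated as standing still.

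We unroll the perimeter onto $\mathbb R$. The defenders become a sequence $(s_i)_{i\in\mathbb Z}$ with $s_{i+N}=s_i+L$, indexed so that it is initially nondecreasing. Let $n_D(a,b)$ be the number of its terms in the open interval $(a,b)$, which may be longer than $L$.

All our nontrivial defender strategies come from the following construction. Let $(\mathcal U,d)$ be a metric space. A **counting function** is a map $h:\mathcal U\times\mathbb R\to\mathbb R$ that is nondecreasing in its second argument and satisfies

$$
h(u,s+L)=h(u,s)+N,\qquad h\big(u',s+d(u,u')\big)\ge h(u,s).\tag{3}
$$

**Lemma 1.** *For a counting function $h$, the positions $s_i(u)=\inf\{s: h(u,s)\ge i\}$ are 1-Lipschitz in $u$ and satisfy $s_{i+N}=s_i+L$. If $h(u,b)\ge h(u,a)+1$, then $[a,b]$ contains some $s_i(u)$.*

**Proof.** The first relation in (3) gives finiteness and periodicity. The second gives $s_i(u')\le s_i(u)+d(u,u')$. For the last claim, take an integer $i$ with $h(u,a)<i\le h(u,b)$. ■

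Next we describe how many defenders an interval needs. Let $X$ denote the positions of all intruders in the grazing game.

**Definition 1.** For $\rho>0$, we say that $X$ **threatens $(a,b)$ with multiplicity $k$** if this follows from finitely many uses of three rules.

- *Breach.* If an intruder is at $\gamma(z)$, with $a\le z-\rho$ and $z+\rho\le b$, then $X$ threatens $(a,b)$ with multiplicity 1.
- *Fork.* If $X$ threatens $(a,c)$ and $(c,b)$ with multiplicities $k$ and $k'$, then it threatens $(a,b)$ with multiplicity $k+k'$.
- *Move.* If $X'$ is reachable from $X$ in time $t$ and threatens $(a+t,b-t)$ with multiplicity $k$, then $X$ threatens $(a,b)$ with multiplicity $k$.

Let $K_\rho(X;a,b)$ be the largest such multiplicity, or 0 if there is none.

By induction, every threat satisfies $2\rho k\le b-a$. It remains a threat if the interval is enlarged or shifted by $L$, or if $\rho$ is decreased. For an initial configuration, define

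$$
V=\sup\{\rho>0:\ K_\rho(X;a,b)>n_D(a,b)\text{ for some }a<b\},\tag{4}
$$

with $\sup\emptyset=0$.

### 3.2 Winning Regions

**Lemma 2.** *If $K_\rho(X;a,b)>n_D(a,b)$, then for every $\rho'<\rho$ the intruders can force one arrival with safe distance greater than $\rho'$, while all other intruders remain outside $\mathcal T$.*

**Proof.** Fix a derivation of the threat, and consider the grazing game first. The intruders read the derivation backward from its conclusion. They maintain the invariant that the current interval contains fewer defenders than its multiplicity.

At a fork, at least one of the two subintervals has this property. The intruders observe the defenders and select such a subinterval. At a move, they travel to $X'$. Every defender in $(a+t,b-t)$ afterward was in $(a,b)$ before, so the invariant persists. The process ends at a breach with no defender in $(z-\rho,z+\rho)$.

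In the original game, the intruders first move radially to $(1+\varepsilon)X$. They then follow the same paths, dilated by $1+\varepsilon$ in space and in time. These paths avoid $\mathcal T$ and respect the speed limit. The invariant now holds for the current interval shortened at both ends by the accumulated delay, which is $O(\varepsilon)$ because the derivation is finite. At the end, one intruder moves radially to $\gamma(z)$ and arrives with safe distance at least $\rho-O(\varepsilon)$. ■

In particular, $V\le L/2$.

**Lemma 3.** *The defenders can hold range $V$.*

**Proof.** Let $K=\sup_{\rho>V}K_\rho$. Since $K_\rho$ is monotone in $\rho$, the fork and move rules give

$$
\begin{aligned}
K(X;a,c)+K(X;c,b)&\le K(X;a,b)\quad(a\le c\le b),\\
K(X';a+t,b-t)&\le K(X;a,b),
\end{aligned}\tag{5}
$$

where $X'$ is reachable from $X$ in time $t$. By (4), $K(X(0);a,b)\le n_D(a,b)$ for the initial defender positions.

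Put $h_0(s)=\max\{i:s_i(0)\le s\}$. Given the intruder path up to time $t$, define

$$
h(t,s)=\sup\Big\{h_0(b_0)+\sum_{q=1}^rK\big(X(t_q);a_q,b_q\big)\Big\}.
$$

The supremum is over $r\ge0$, times $0=t_0\le\dots\le t_r\le t$, and real numbers satisfying

$$
b_{q-1}+(t_q-t_{q-1})\le a_q\le b_q,\qquad b_r+(t-t_r)\le s.
$$

This function is nondecreasing in $s$ and satisfies the first relation in (3). At $t=0$ the intervals $(a_q,b_q)$ are disjoint subsets of $(b_0,s]$, so $h(0,\cdot)=h_0$.

Let $t\le t'$. The inequality $h(t',s+t'-t)\ge h(t,s)$ is immediate. For the other direction, take a sequence that is admissible for $(t',s)$. If it has no time after $t$, it is also admissible for $(t,s+t'-t)$. Otherwise let $q$ be the first index with $t_q>t$. Applying (5) from the last term backward gives

$$
\sum_{j=q}^rK\big(X(t_j);a_j,b_j\big)\le K\big(X(t);\,a_q-(t_q-t),\ b_r+(t_r-t)\big).
$$

Replacing these terms by the single term on the right yields a sequence admissible for $(t,s+t'-t)$. Hence $h(t,s+t'-t)\ge h(t',s)$.

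It follows that $h$ is finite and is a counting function on $[0,\infty)$. Lemma 1 turns it into a causal strategy with the correct initial positions. Suppose an intruder is at $\gamma(z)$ at time $t$, and let $\rho>V$. Appending the term $K(X(t);z-\rho,z+\rho)\ge1$ shows that $h(t,z+\rho)\ge h(t,z-\rho)+1$. Thus a defender is within distance $\rho$ of $z$. Letting $\rho\downarrow V$ completes the proof. ■

Lemmas 2 and 3 answer Problem 1.

**Theorem 1.** *From every initial configuration, the game has the value $V$ in (4). Defenders with capture range $\rho$ can guarantee $Q=0$ if and only if $V\le\rho$.*

**Remark 1 (Two vs. one game).** For adjacent defenders, $K_\rho(X;s_i,s_{i+1})\ge1$ means that an intruder can reach some $\gamma(z)$ in a time $t$ with $\min\{z-s_i,\,s_{i+1}-z\}-t\ge\rho$. This is the quantity maximized in the two vs. one game of [10]. The fork rule allows a single fast intruder to be counted many times.

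## 4. Game with Faster Intruders

From now on $\nu>1$.

### 4.1 Geometries

With $V^*=V^*(N,M)$ as in (1), put

$$
w=2V^*,\qquad \tau=\frac{w}{\nu-1},\qquad \ell=\nu\tau=w+\tau,\qquad n=N-M.
$$

A defender of range $V^*$ guards an arc of width $w$. If it runs alongside an intruder, the intruder needs time $\tau$ to cross this arc and travels a distance $\ell$ in doing so. Equation (1) is equivalent to

$$
L=Nw+(N-\mu)\tau.\tag{6}
$$

For an exceptional pair, write $n=2p+1$, so that $p=0$ or $M=2$. Put

$$
\kappa=\frac{\ell}{M(\nu+1)-1},\qquad e=M\kappa.
$$

Then

$$
L=Mw+n\ell+\kappa,\qquad(\nu+1)e=\ell+\kappa,\qquad \nu e=\ell-(M-1)\kappa.\tag{7}
$$

In particular, $0<e<\tau$. We also have $\kappa\le\ell/3$.

### 4.2 Intruder Strategies

The intruders will present a family of possible continuations that the defenders cannot all cover.

**Definition 2.** A **feint tree** consists of a finite metric tree $(\mathcal G,d)$, $\nu$-Lipschitz functions $f_1,\dots,f_M:\mathcal G\to\mathbb R$, an integer $c\ge1$, and a list of points $u_1,\dots,u_{cN}\in\mathcal G$, possibly repeated. Set

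$$
u_{cN+1}=u_1,\qquad z_1=0,\qquad z_{j+1}=z_j+w+d(u_j,u_{j+1}).
$$

We require that $z_{cN+1}=cL$, and that each $z_j$ be congruent modulo $L$ to $f_m(u_j)$ for some $m$.

**Lemma 4.** *If a feint tree exists, then $V\ge V^*$ for every initial configuration.*

**Proof.** Suppose $V<w/2$, and let the defenders use the strategy of Lemma 3 in the grazing game. The intruders go to the points $\gamma(f_m(u_1))$ and then all run counter-clockwise at speed $\nu$.

Consider the moment at which they have advanced by $\sigma\ge0$. From this moment they could instead follow any geodesic of $\mathcal G$ issuing from $u_1$, traversed at unit speed, with intruder $m$ at $\gamma(f_m(u)+\sigma)$. By causality, the response of each unrolled defender is a well-defined function of $u\in\mathcal G$. It is 1-Lipschitz along each such geodesic, and hence on the whole tree.

For each $j\le cN$, some unrolled defender is within distance $V$ of $z_j+\sigma$ at $u_j$. These $cN$ defenders are distinct, because for $i<j$ we have

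$$
z_j-z_i\ge w+d(u_i,u_j)>2V+d(u_i,u_j).
$$

Moreover, $z_j-d(u_1,u_j)\ge0$ and $z_j+d(u_j,u_1)\le cL-w$. At $u_1$, all these defenders therefore lie in the open interval $(\zeta,\zeta+cL)$, where $\zeta=\sigma-w/2$.

The interval $[\zeta,\zeta+cL)$ contains exactly $cN$ defenders, so none is at $\zeta$. This holds at every moment of the run. But $\zeta$ advances at speed $\nu>1$ and must overtake a defender, a contradiction. ■

We use McShane's theorem [7]: a real Lipschitz function on a subset of a metric space extends to the whole space with the same constant.

**Lemma 5.** *A feint tree exists for all $N$ and $M$.*

**Proof.** If $M\ge N$, then $L=Nw$. Take a one-point tree, $c=1$ and $f_m=(m-1)w$.

*Regular pairs and $M=1<N$.* Suppose that points $v_0,\dots,v_M$ of a tree satisfy $d(v_{m-1},v_m)=p_m\tau$, for nonnegative integers $p_m$ with sum $n$. For $m=1,\dots,M$ in turn, list the $p_m+1$ points at spacing $\tau$ on the geodesic from $v_{m-1}$ to $v_m$. This gives $N$ points.

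Within the $m$th group, $z_j$ increases by $\nu\tau$ per step. Hence $f_m(u_j)=z_j$ is $\nu$-Lipschitz on that group and extends to the tree. Also,

$$
z_{N+1}=Nw+n\tau+d(v_M,v_0).
$$

By (6), the following choices make this equal to $L$.

- If $M=1$, take the ends of a segment of length $n\tau$.
- If $M\ge2$ and $n$ is even, take a segment of length $n\tau/2$, with $v_1$ at one end and all other $v_m$ at the other.
- If $M\ge3$ and $n\ge3$ is odd, take a star with legs of lengths $\tau/2$, $(n-2)\tau/2$ and $\tau/2$, ending at $v_0$, $v_1$ and $v_2$. Put $v_3=\dots=v_M=v_0$.

*Exceptional pairs.* Take a star with $M+1$ legs of length $\tau/2$, ending at $v_0,\dots,v_M$. Glue the legs of $v_0$ and $v_M$ along a length $(\tau-e)/2$ from the center. All distances between leaves are then $\tau$, except that $d(v_0,v_M)=e$. Define

$$
f_m(v_r)=(M-m)w-r\kappa+(\ell+\kappa)\mathbf 1_{\{r\ge m\}}.\tag{8}
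$$

Any two values of $f_m$ differ by at most $\ell=\nu\tau$, and $f_m(v_M)-f_m(v_0)=\nu e$ by (7). So $f_m$ has a $\nu$-Lipschitz extension to the tree.

If $N=M+1$, take $c=M$ and list each of $v_0,\dots,v_M$ exactly $M$ times, in this order. Since $Mw+\tau=L-w-\kappa$, the numbers $z_j$ belonging to $v_r$ are congruent modulo $L$ to

$$
iw-r\kappa,\qquad -r\le i\le M-r-1.
$$

Since $\ell+\kappa=L-Mw$, these are also the values (8) modulo $L$. Finally, $z_{MN+1}=MNw+M\tau+e=ML$.

If $M=2$ and $N=2p+3$, add the constant $2p\ell$ to $f_1$. Prolong the legs at $v_0$ and $v_2$ by $p\tau$, to new leaves $v_0^+$ and $v_2^+$. Moving outward on both prolongations, let $f_1$ decrease and $f_2$ increase at rate $\nu$. List the points at spacing $\tau$, with both endpoints included, on the following four geodesics.

| Geodesic | First $z_j$ | Last $z_j$ | $z_j$ equals |
|---|---|---|---|
| $v_0\to v_0^+$ | $0$ | $p\ell$ | $f_2(u_j)$ |
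| $v_0^+\to v_1$ | $w+p\ell$ | $w+n\ell$ | $f_1(u_j)$ |
| $v_1\to v_2^+$ | $L-\kappa$ | $L-\kappa+(p+1)\ell$ | $f_2(u_j)+L$ |
| $v_2^+\to v_2$ | $L-\kappa+w+(p+1)\ell$ | $L-\kappa+w+n\ell$ | $f_1(u_j)+L$ |

There are $4p+6=2N$ points. The closing step adds $w+e=w+2\kappa$, which gives $z_{2N+1}=2L$. Thus $c=2$ works. ■

**Remark 2 (Intruder pincer).** For a regular pair with $n$ even, two intruders run toward each other while the others stand in a row. This is an attacking counterpart of the defenders' pincer movement in [10].

### 4.3 Defender Strategies

The **shadow** of an intruder is its nearest point on the perimeter. Let $\xi_m(t)\in\mathbb R$ be a continuous arc-length coordinate of the $m$th shadow. Projection onto a convex set does not increase the length of a path, so $\xi_m$ is $\nu$-Lipschitz. We give $\mathbb R^M$ the metric

$$
d(\xi,\xi')=\|\xi-\xi'\|_\infty/\nu.
$$

**Definition 3.** A **formation** is a family of 1-Lipschitz functions $s_i:(\mathbb R^M,d)\to\mathbb R$, with $s_{i+N}=s_i+L$, such that every coordinate $\xi_m$ is within $w/2$ of some $s_i(\xi)$.

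Defenders that follow $s_i(\xi(t))$ respect their speed limit and hold range $V^*$.

We sort the unrolled shadows $\xi_k+jL$ by setting, for $m\in\mathbb Z$,

$$
x_m(\xi)=\min\Big\{s:\ \sum_{k=1}^M\big\lfloor (s-\xi_k)/L\big\rfloor\ge m\Big\}.
$$

Then $x_m\le x_{m+1}$ and $x_{m+M}=x_m+L$. If $\xi'_k\le\xi_k+\delta$ for all $k$, then $x_m(\xi')\le x_m(\xi)+\delta$. In particular,

$$
|x_m(\xi')-x_m(\xi)|\le\nu\,d(\xi,\xi').\tag{9}
$$

By Lemma 1, a formation is obtained from any counting function on $\mathbb R^M$ such that

$$
h(\xi,x_m+w/2)\ge h(\xi,x_m-w/2)+1\quad\text{for all }m.\tag{10}
$$

**Lemma 6.** *A formation exists if $(N,M)$ is not exceptional.*

**Proof.** If $M\ge N$, the static positions $s_i=iw$ suffice. Let $M<N$, so that $Mw<L$. We separate the shadows as one separates customers in a single-server queue [6]:

$$
y_m=\max_{j\le m}\{x_j+(m-j)w\}.
$$

The maximum is attained, $y_{m+1}\ge y_m+w$, and $y_{m+M}=y_m+L$. Let $I_m=[y_m-w/2,\,y_m+w/2]$.

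If $j$ attains the maximum for $y_m$, then $y_i=x_j+(i-j)w$ for $j\le i\le m$. Since $x_j\le x_m\le y_m$, the abutting intervals $I_j,\dots,I_m$ cover $[x_m-w/2,\,x_m+w/2]$.

The continuous function

$$
g(\xi,s)=\max_{m\in\mathbb Z}\big\{mw+\min(s-y_m,\,w/2)\big\}
$$

has slope 1 on the intervals $I_m$ and is constant between them. It increases by $Mw$ over a period. Define

$$
h(\xi,s)=\frac1w\Big[\theta\,(s+\alpha\xi_1)+(1-\theta)\,g(\xi,s)\Big],\tag{11}
$$

where

$$
(\theta,\alpha)=\Big(\frac{\nu-1}{\nu},\,0\Big)\ \text{ for a regular pair},\qquad
(\theta,\alpha)=\Big(\frac{\nu-1}{\nu+1},\,\frac1\nu\Big)\ \text{ for }M=1.
$$

In both cases (6) gives $\theta L+(1-\theta)Mw=Nw$, which is the first relation in (3). The slope of $h$ is $1/w$ on each $I_m$, so (10) holds.

For the second relation in (3), write $d=d(\xi,\xi')$ and $\delta=\max_k(\xi'_k-\xi_k)$, so that $|\delta|\le\nu d$. Since $y_m(\xi')\le y_m(\xi)+\delta$,

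$$
g(\xi',s+d)\ge g(\xi,s+d-\delta)\ge g(\xi,s)-(\delta-d)_+.
$$

Consequently, in both cases,

$$
w\big[h(\xi',s+d)-h(\xi,s)\big]\ge\theta(d+\alpha\delta)-(1-\theta)(\delta-d)_+.
$$

The right side is concave in $\delta$, nonnegative at $\delta=-\nu d$, and zero at $\delta=\nu d$. It is therefore nonnegative. ■

**Remark 3 (Computation).** For a regular pair, (11) keeps a background density of $(1-1/\nu)/w$ defenders and compresses it to $1/w$ around the shadows. The compressed zones travel at the speed of the intruders, although no defender exceeds unit speed. Evaluating the strategy requires only sorting the shadows and inverting a piecewise linear function.

### 4.4 Exceptional Team Sizes

For exceptional pairs, Lemma 5 suggests that the defenders can do better than the value with $\mu=M$. We obtain the improvement by bounding the density of all sequences of demands that they may face.

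A **chain** is a sequence $(\xi^j,m_j)\in\mathbb R^M\times\mathbb Z$, $0\le j\le k$, whose positions $z_j=x_{m_j}(\xi^j)$ satisfy

$$
z_{j+1}-z_j\ge w+d(\xi^j,\xi^{j+1}).
$$

Put

$$
A=\ell-(M-1)\kappa,\qquad B=\tau-(M+p)\kappa.
$$

Then $0<A\le\ell$ and $B\le\tau$. Using (7), and the fact that $p=0$ or $M=2$, we obtain

$$
AN-BM=L,\qquad A-B=w+(p+1)\kappa.\tag{12}
$$

**Lemma 7.** *For an exceptional pair, there is a constant $C$ such that every chain satisfies*

$$
z_k-z_0\ge Ak-B(m_k-m_0)-C.
$$

**Proof.** For $i\le j$, let $Z=z_j-z_i$. Then $d(\xi^i,\xi^j)\le Z-(j-i)w$. By (9), $Z$ differs from $x_{m_j}(\xi^i)-x_{m_i}(\xi^i)$ by at most $\nu(Z-(j-i)w)$. Since $L\ge Mw$, it follows that for each integer $c\ge0$,

$$
m_j-m_i\le-cM\ \Longrightarrow\ Z\ge(j-i)\ell+cM\tau,\tag{13}
$$

$$
m_j-m_i\ge cM\ \Longrightarrow\ Z\ge(j-i)w+\frac{cL-(j-i)w}{\nu+1}.\tag{14}
$$

*Step 1: decomposition.* Call $j$ a record if $m_j>m_i$ for all $i<j$, and let $0=j_0<\dots<j_S$ be the records. Put $D=m_{j_S}-m_k\ge0$. By (13),

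$$
z_k-z_{j_S}\ge(k-j_S)\ell+(D-M)\tau\ge A(k-j_S)+BD-M\tau.
$$

So it suffices to treat the case $k=j_S$.

For $1\le q\le S$, the part of the chain from $j_{q-1}$ to $j_q-1$ is the $q$th *run*, and the following step is the $q$th *switch*. Let $r_q\ge0$ be the number of steps in the run, and let $a_q=m_{j_q}-m_{j_{q-1}}\ge1$. The run ends at an index no larger than $m_{j_{q-1}}$. Hence the switch raises the index by at least $a_q$.

By (13), the run advances $z$ by at least $r_q\ell$. The switch advances it by at least $w$. Call the surplus over these bounds the *excess* of the run or switch. Let $E$ be the total excess, and let $r=\sum r_q$. Then $k=r+S$ and $z_k-z_0=r\ell+Sw+E$.

Put $\beta=\max\{-B,0\}$. By (12), it suffices to prove

$$
E\ge\kappa\big[(p+1)(S-M+1)-(M-1)r\big]+\beta\sum_q(a_q-1).\tag{15}
$$

*Step 2: one switch.* We claim that the excess of switch $q$ is at least $\beta(a_q-1)$. This is trivial if $\beta=0$.

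Suppose $\beta>0$. Since $B=\tau-e-p\kappa$ and $e<\tau$, we have $p>0$, $M=2$ and $\beta\le pe/2$. For every exceptional pair, (7) and $\kappa\le\ell/3$ give

$$
\frac{2\ell}{\nu+1}\ge\frac32e.\tag{16}
$$

Thus the number $\lambda=(L-w)/(\nu+1)$ is at least $e+\frac32pe$, and so

$$
\lambda\ge3\beta,\qquad\lambda\ge(p+1)e+\beta.\tag{17}
$$

By (14), the excess of the switch is at least $\lfloor a_q/2\rfloor\lambda$. This is at least $\beta(a_q-1)$, as claimed.

*Step 3: consecutive switches.* A *window* consists of $M$ consecutive switches and the $M-1$ runs between them. Let $R$ be the number of steps in these runs, let $\Delta$ be the sum of $a_q-1$ over these switches, and let $E'$ be the total excess in the window. We claim that

$$
E'\ge e(p+1-R)+\beta\Delta.\tag{18}
$$

The window has $M+R$ steps and raises the index by at least $M+\Delta$. Applying (14) and then (7) yields

$$
E'\ge e+(p-R)\frac{2\ell}{\nu+1}+\Big\lfloor\frac\Delta M\Big\rfloor\frac{L}{\nu+1}.\tag{19}
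$$

There are four cases.

- If $R>p$, then (18) follows from Step 2.
- If $R\le p$ and $\beta\Delta=0$, it follows from (16) and (19).
- If $R\le p$, $\beta>0$ and $\Delta=1$, then one switch has $a_q=2$. Hence $E'\ge\lambda$, and (17) gives (18).
- If $R\le p$, $\beta>0$ and $\Delta\ge2$, the last term of (19) is at least $\Delta\lambda/3\ge\beta\Delta$. Now use (16).

*Step 4: summation.* Add (18) over all $(S-M+1)_+$ windows. Each run occurs at most $M-1$ times, and each switch at most $M$ times. For a switch that occurs fewer than $M$ times, add the missing number of copies of the inequality from Step 2. Dividing by $M$ and using $e=M\kappa$ gives (15). ■

**Lemma 8.** *A formation exists for every exceptional pair.*

**Proof.** Define

$$
h(\xi,s)=\sup\{k+Nz_0/L\},
$$

where the supremum is over chains with $k\ge0$, $\xi^0=0$ and $z_k+w/2+d(\xi^k,\xi)\le s$. Such chains exist: take $k=0$ and $m_0$ sufficiently negative.

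To see that $h$ is finite, fix $m$ with $x_m(\xi)\ge s+w/2$. Every admissible chain can be extended by $(\xi,m)$, so Lemma 7 gives

$$
A(k+1)\le x_m(\xi)-z_0+B(m-m_0)+C.
$$

Since $z_0=L\lceil m_0/M\rceil$, we have $|m_0-Mz_0/L|\le M$. By (12), $1+BM/L=AN/L$. Hence $A(k+Nz_0/L)$ is bounded above independently of the chain.

The function $h$ is nondecreasing in $s$. Adding $M$ to every $m_j$ gives the first relation in (3), and the triangle inequality gives the second. Finally, a chain admissible for $(\xi,x_m-w/2)$ can be extended by $(\xi,m)$ to a chain admissible for $(\xi,x_m+w/2)$. This proves (10). ■

### 4.5 Optimality of the Strategies

It remains to bring the defenders into formation.

**Lemma 9.** *If every intruder starts at distance at least $(\nu+3)L$ from $\mathcal T$, then the defenders can hold range $V^*$ from any initial positions.*

**Proof.** Take a formation from Lemma 6 or 8. The defenders can reach the positions $s_i(\xi(0))$, modulo $L$, by time $L/2$. Afterward they follow $s_i(\tilde\xi(t))$, where $\tilde\xi_m(t)$ is the median of the three numbers

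$$
\xi_m(t),\qquad \xi_m(0)-\nu(t-L/2),\qquad \xi_m(0)+\nu(t-L/2).
$$

This function is $\nu$-Lipschitz and equals $\xi_m(0)$ at $t=L/2$. It suffices to show that, whenever intruder $m$ is on the perimeter,

$$
|\xi_m(t)-\xi_m(0)|\le\nu(t-L/2),\tag{20}
$$

since then $t\ge L/2$ and $\tilde\xi_m(t)=\xi_m(t)$.

Let $t_1$ be the first time at which this intruder is at distance $L$ from $\mathcal T$. Then $\nu t_1\ge(\nu+2)L$. Up to time $t_1$, the polar angle of the intruder changes by at most $\nu t_1/L$.

An exterior point and its shadow have a positive inner product, so their polar angles differ by less than $\pi/2$. The polar angle of $\gamma(s)$ is increasing and gains $2\pi$ per period. Therefore

$$
|\xi_m(t_1)-\xi_m(0)|\le\frac{3L}2+\frac{\nu t_1}{2\pi}\le\nu t_1-\frac{\nu L}2.
$$

Since $\xi_m$ is $\nu$-Lipschitz, (20) holds for all $t\ge t_1$. ■

We can now state the main result.

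**Theorem 2.** *Let $\nu>1$ and $N,M\ge1$, and let $V^*(N,M)$ be given by (1) and (2). For every convex target of perimeter $L$:*

1. *$V\ge V^*(N,M)$ from every initial configuration.*
2. *For all initial intruder positions, there are initial defender positions for which $V=V^*(N,M)$.*
3. *If all intruders start at distance at least $(\nu+3)L$ from the target, then $V=V^*(N,M)$ for all initial defender positions.*

**Proof.** Part 1 follows from Lemmas 4 and 5. For part 2, start the defenders in the formation of Lemma 6 or 8. Part 3 follows from part 1 and Lemma 9. ■

By Theorem 1, the intruders realize the lower bound to any accuracy while observing the defenders only finitely many times.

## 5. Score of the Multiplayer Game

### 5.1 Exact Score

**Theorem 3.** *Let $\nu>1$, let the capture range be $\rho$, and suppose that all intruders start at distance at least $(\nu+3)L$ from the target. Let $M^*$ be the largest $m\in\{1,\dots,M\}$ with $V^*(N,m)\le\rho$, or 0 if there is none. Then the defenders can guarantee $Q\le M-M^*$, and the intruders can guarantee $Q\ge M-M^*$.*

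**Proof.** The defenders select any $M^*$ intruders and apply Lemma 9 to them. None of these scores.

Conversely, suppose that $m>M^*$ intruders remain. Then $V^*(N,m)>\rho$. By Theorem 2(1) and Lemma 2, the intruders can make one of their number score, from whatever configuration has been reached, while the rest stay outside the target. They repeat this until $M^*$ remain. ■

In particular, under the same assumptions and for $\rho>0$, the defenders can stop every intruder if and only if

$$
N\ge\Big(1-\frac1\nu\Big)\frac{L}{2\rho}+\frac{\mu}{\nu}.\tag{21}
$$

For regular pairs, the right side is a weighted average of the size $L/(2\rho)$ of a static fence and the number $M$ of intruders.

### 5.2 Defenders with a Single Capture

In [11], a defender is removed when it makes a capture. For that rule we obtain bounds, but not the exact score. We assume that the defenders choose which of the available captures to make.

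**Proposition 1.** *Assume the speed and initial distances of Theorem 3, and let $0<\rho<L/2$. Let $N_1\ge2$ be the least integer with $V^*(N_1,1)\le\rho$. Under the single-capture rule, the defenders can guarantee $Q\le(M-\lfloor N/N_1\rfloor)_+$, and the intruders can guarantee $Q\ge M-\lfloor N/(N_1-1)\rfloor$.*

**Proof.** For the first bound, assign disjoint teams of $N_1$ defenders to distinct intruders and apply Lemma 9 to each team.

For the second, put $k=N_1-1$, $w=2V^*(k,1)>2\rho$ and $\tau=w/(\nu-1)$. Then $L=w+(k-1)(w+2\tau)$. In the grazing game, the intruders gather and run together, passing the checkpoints $j\nu\tau$ at times $j\tau$, for $0\le j<k$.

For $i<j$, both arcs joining checkpoints $i$ and $j$ have length at least $w+(j-i)\tau$. Fix $\rho'\in(\rho,w/2)$. No defender can be within $\rho'$ of the group at two different checkpoints. So at some checkpoint at most $\lfloor N/k\rfloor$ defenders are within $\rho'$.

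Since $2\rho'<w$, this remains true for a sufficiently small dilation as in Lemma 2. The intruders all enter at the first such checkpoint. For a small enough dilation, no other defender comes within $\rho$ before they arrive. ■

### 5.3 Examples and Discussion

Take $\nu=2$ and $L/(2\rho)=100$, with distant intruders and defenders that stay in play. Condition (21) gives the following team sizes.

| Intruders $M$ | 1 | 2 | 10 | 50 | 100 or more |
|---|---|---|---|---|---|
| Fewest defenders for $Q=0$ | 34 | 51 | 55 | 75 | 100 |

By Theorem 3, a team of 30 intruders scores exactly 20 points against 55 defenders.

The second intruder is the expensive one. Against a single intruder, all idle defenders can move toward it, which is the role of $\alpha$ in (11). Two intruders running in opposite directions remove this advantage. On a long perimeter, the required fraction of a static fence therefore rises from $(\nu-1)/(\nu+1)$ to $(\nu-1)/\nu$. For regular pairs, each further intruder adds only $1/\nu$ to the requirement.

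A separate team for each intruder would need 340 defenders against ten intruders, where 55 suffice. Under the single-capture rule, by contrast, Proposition 1 shows that at least 330 are necessary, so separate teams are nearly optimal.

## 6. Conclusion

We solved the perimeter-defense game against any number of faster intruders that start far from a convex target, when defenders stay in play and time is unlimited. The value depends on the shape only through its perimeter, and it determines the exact score. The lower bound comes from branching families of intruder paths, and it is attained by formations that depend only on the unrolled shadows of the intruders.

For intruders that start nearby, Theorem 1 characterizes the value but gives neither a closed form nor an efficient algorithm. We also leave open the exact score under the single-capture rule.

## References

[1] A. Adler, O. Mickelin, R. K. Ramachandran, G. S. Sukhatme, and S. Karaman. The role of heterogeneity in autonomous perimeter defense problems. arXiv:2202.10433, 2022.

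[2] M. Chen, Z. Zhou, and C. J. Tomlin. Multiplayer reach-avoid games via pairwise outcomes. *IEEE Trans. Autom. Control*, 62(3):1451–1457, 2017.

[3] N. Cohen, N. A. Martins, F. Mc Inerney, N. Nisse, S. Pérennes, and R. Sampaio. Spy-game on graphs: Complexity and simple topologies. *Theoret. Comput. Sci.*, 725:1–15, 2018.

[4] N. Cohen, F. Mc Inerney, N. Nisse, and S. Pérennes. Study of a combinatorial game in graphs through linear programming. In *Int. Symp. Algorithms and Computation (ISAAC)*, 2017.

[5] R. Isaacs. *Differential Games*. Wiley, 1965.

[6] D. V. Lindley. The theory of queues with a single server. *Proc. Cambridge Philos. Soc.*, 48:277–289, 1952.

[7] E. J. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.*, 40:837–842, 1934.

[8] M. Otte and R. Groß. Multi-defender single-attacker perimeter defense game on a cylinder: Special case in which the attacker starts at the boundary. arXiv:2602.11977, 2026.

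[9] D. Shishika and V. Kumar. Local-game decomposition for multiplayer perimeter-defense problem. In *IEEE Conf. Decis. Control (CDC)*, pages 2093–2100, 2018.

[10] D. Shishika and V. Kumar. Perimeter-defense game on arbitrary convex shapes. arXiv:1909.03989, 2019.

[11] D. Shishika, J. Paulos, and V. Kumar. Cooperative team strategies for multi-player perimeter-defense games. *IEEE Rob. Autom. Lett.*, 5(2):2738–2745, 2020.
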